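# On the Existence of the Optimal Adversarial Attack

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimal attack makes adversarial classification a pointwise problem: every adversarial Bayes classifier is an ordinary Bayes classifier for the attacked distribution. The standard existence proofs rely on closed perturbation sets, and an optimal attack can fail to exist even for open balls. We show that such failures are exceptional in every perturbation model. For binary classification with arbitrary analytic perturbations on a Polish space, and for arbitrary class-conditional distributions, a Nash equilibrium exists for all but countably many class priors. It exists whenever the adversarial Bayes classifier is unique. For $F_\sigma$ conflict relations, we characterize the models in which every distribution has an equilibrium. For open perturbation sets, we characterize the individual distributions that have one. The main tool is a version of Strassen's theorem in which a strict Hall inequality replaces closedness.

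## 1 Introduction

Small changes to an input can make an accurate classifier fail. The usual response is to minimize the *adversarial risk*, which counts an error at $x$ whenever some permitted perturbation of $x$ is misclassified. Awasthi, Frank and Mohri (2021) asked whether this risk has a minimizer, the *adversarial Bayes classifier*. They proved that it does for closed norm balls when one class has a density, and they raised the same question for other perturbation models. They also identified the main difficulty: the minimizer cannot be found by comparing class probabilities one point at a time.

Later work recovered a pointwise description by studying the other player. An *optimal attack* moves the data so that the standard Bayes risk of the moved data is as large as possible. Such an attack forms a Nash equilibrium with every adversarial Bayes classifier, and each of these classifiers thresholds the class probability of the attacked data. This fact is the basis of the theory of uniqueness and surrogate consistency for adversarial risks (Frank and Niles-Weed, 2023, 2024; Frank, 2024a,b).

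When does an optimal attack exist? The standard proof takes a weak limit of nearly optimal attacks and uses closedness to show that the limit is permitted. Some assumption is needed. Let the two classes be equally likely and uniform on $[0,1]$ and $[2\epsilon,1+2\epsilon]$, and permit shifts of size less than $\epsilon$. Shifting the classes toward each other brings the Bayes risk arbitrarily close to $1/2$. No attack reaches $1/2$, because no attack makes the two means equal.

We prove three results.

1. In **every** analytic perturbation model, an optimal attack exists whenever the adversarial Bayes classifier is unique. It therefore exists for all but countably many class priors.
2. For models with an $F_\sigma$ conflict relation, every distribution has an optimal attack exactly when the model contains no *ladder*, an ordered configuration like the one in the example.
3. For open perturbation sets, a given distribution has an optimal attack exactly when its adversarial Bayes classifiers differ only by countably many all-or-nothing choices.

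Section 2 reviews related work and Section 3 sets up the problem. Section 4 states the results and proves the first one from a matching theorem. Section 5 discusses measurability and Section 6 gives examples. The appendices contain the remaining proofs.

## 2 Related Work

Bhagoji, Cullina and Mittal (2019) and Pydi and Jog (2021) express the adversarial Bayes risk through optimal transport. The latter obtain equilibria for closed balls in spaces with midpoints. García Trillos, Jacobs and Kim (2023) obtain Borel classifiers and equilibria for lower semicontinuous costs with a compactness property, and Frank and Niles-Weed (2024) treat surrogate risks for closed norm balls. Bungert, García Trillos and Murray (2023) prove that an optimal classifier exists for open balls, and that minimizers form a lattice. For closed norm balls and absolutely continuous data, Frank (2024a,b) shows that uniqueness of the classifier is equivalent to the existence of an optimal attack without ties. In that setting an optimal attack is available from the start. Here its existence is the main issue.

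Strassen (1965) characterized the pairs of measures that have a coupling on a given closed set. Kellerer (1984) extended the duality to analytic sets, where the supremum need not be attained; see also Haydon and Shulman (1996). The triangle $\{x<y\}$ is the classical example of non-attainment. Triangular patterns also obstruct the minimax theorem for infinite zero-one games (Hanneke, Livni and Moran, 2021). Exact couplings on equivalence relations, which need not be closed, are studied by Thorisson (1996), Jaffe (2023), and Pratelli and Rigo (2024).

Our proofs use two ideas from matching theory. Lyons and Nazarov (2011) use expansion and short augmenting paths to construct measurable matchings in locally finite graphs. We adapt this idea to arbitrary measures and uncountable degrees. Our decompositions by minimum covers, and the quadratic minimization in Appendix C, are modeled on the finite constructions of Dulmage and Mendelsohn (1958) and Fujishige (1980).

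## 3 Problem Setup

Let $X$ be a Polish space. A *perturbation model* is an analytic set $U\subset X\times X$ whose sections satisfy $x\in U(x)$. The adversary may replace $x$ by any point of $U(x)$. Every Borel relation is analytic.

A distribution on $X\times\{0,1\}$ is given by its two class measures $P_0,P_1$. Normalization plays no role, so we allow any finite Borel measures. We write $|\mu|$ for the total mass of $\mu$, and $\gamma_0,\gamma_1$ for the marginals of a measure $\gamma$ on $X\times X$.

A classifier is a Borel set $A$, on which it predicts $1$. With $A^U=\{x:U(x)\cap A\ne\emptyset\}$, its adversarial risk is
$$R(A)=P_0(A^U)+P_1\big((A^C)^U\big).$$
An adversarial Bayes classifier attains $R^*=\inf_A R(A)$.

An *attack* is a pair $Q=(Q_0,Q_1)$ such that, for each $i$, some measure concentrated on $U$ has marginals $P_i$ and $Q_i$. Its *value* is the standard Bayes risk
$$\bar R(Q)=\min_A\big[Q_0(A)+Q_1(A^C)\big]=|Q_0\wedge Q_1|.$$
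An attack is *optimal* if it maximizes the value. Since $Q_i(E)\le P_i(E^U)$ for every Borel $E$,
$$\bar R(Q)\le Q_0(A)+Q_1(A^C)\le R(A).\tag{1}$$
When the two ends of (1) are equal, neither player can improve, and $(A,Q)$ is a Nash equilibrium. We write $\eta_Q=dQ_1/d(Q_0+Q_1)$.

The *conflict relation* is the analytic set
$$\Gamma=\{(x,y):U(x)\cap U(y)\neq\emptyset\}.$$
The following notions apply to any analytic $\Gamma\subset X\times X$ and any finite measures $\mu,\nu$.

- $\Gamma(B)$ is the set of $y$ such that $(x,y)\in\Gamma$ for some $x\in B$.
- A *matching* is a measure $\gamma$ concentrated on $\Gamma$ with $\gamma_0\le\mu$ and $\gamma_1\le\nu$. It is *perfect* if both are equalities.
- A *cover* is a pair $(S,T)$ of Borel sets such that every $(x,y)\in\Gamma$ has $x\in S$ or $y\in T$. Its *cost* is $\mu(S)+\nu(T)$.

When an analytic set appears in a cover, we replace it by a Borel superset of the same measure.

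## 4 Main Results

**Definition 1.** The adversarial Bayes classifier is *unique* if all adversarial Bayes classifiers have the same value of $P_0(A^U)$. An attack $Q$ has *no ties* if $\eta_Q\ne1/2$ holds $(Q_0+Q_1)$-almost everywhere.

By Lemmas 1 and 2 below, uniqueness means that all minimizers make the same adversarial errors almost everywhere.

**Theorem 1.** *Let $U$ be any perturbation model.*

1. *Every distribution has an adversarial Bayes classifier, and $\sup_Q\bar R(Q)=R^*$.*
2. *The adversarial Bayes classifier is unique if and only if there is an optimal attack with no ties.*
3. *Let $\mu_0,\mu_1$ be probability measures. For all but countably many $p\in(0,1)$, the distribution $P_0=(1-p)\mu_0$, $P_1=p\mu_1$ has an optimal attack with no ties.*

Part 1 follows quickly from Kellerer's duality. The new content is in parts 2 and 3. They give an attack $Q$ for which every adversarial Bayes classifier equals $\{\eta_Q>1/2\}$ almost everywhere under the attacked distribution.

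We next determine which models have no exceptional distributions.

**Definition 2.** A *ladder* consists of a Borel set $W\subset X\times X$, a probability measure $\pi$ on $W$, and a Borel function $h:W\to\mathbb R$ with the following properties. For $z=(x,y)$ and $z'=(x',y')$ in $W$, write $z\to z'$ if $(x,y')\in\Gamma$.

- **(L1)** If $z\to z'$, then $h(z)<h(z')$.
- **(L2)** Every Borel set of positive $\pi$-measure contains $z,z'$ with $z\to z'$.

By (L1), the two members of a pair never conflict. By (L2), no classifier robustly separates a positive fraction of the pairs. In the introductory example, the pairs are $(s,s+2\epsilon)$, with $s$ uniform on $[0,1]$ and $h=-s$.

**Theorem 2.** *Suppose that $\Gamma$ is a countable union of closed sets. The following are equivalent.*

- *(a) Every distribution has an optimal attack.*
- *(b) Every pair of class-conditional distributions has a single attack that is optimal for all priors.*
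- *(c) There is no ladder.*

*If $\Gamma$ is open, they are also equivalent to:*

- *(d) There is no continuous map $s\mapsto(x_s,y_s)$ on the Cantor set such that $(x_s,y_t)\in\Gamma$ exactly when $s<t$.*

The hypothesis holds whenever $U$ is $\sigma$-compact, and hence for every semialgebraic model on $\mathbb R^d$.

For open models, such as open metric balls, we can decide each distribution separately. The adversarial loss of $A$ is the indicator of $(A^U\times\{0\})\cup((A^C)^U\times\{1\})$.

**Theorem 3.** *Suppose that $\Gamma$ is open. A distribution has an optimal attack if and only if there is a countable Borel partition of $X\times\{0,1\}$ such that the adversarial loss of every adversarial Bayes classifier is almost everywhere constant on each part.*

*If this condition holds, $U$ is open, and $P_0,P_1$ are atomless, then the attack can be chosen deterministic: each class is moved by a Borel map.*

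Theorems 2 and 3 are proved in Appendices C and D.

### 4.1 Proof strategy

A weak limit of matchings need not be concentrated on $\Gamma$. A total variation limit is, but total variation provides no compactness. We use its completeness instead. The proof has three steps:

1. Translate classifiers into covers and attacks into matchings.
2. Show that uniqueness gives a strict Hall inequality on each side of a minimum cover.
3. Turn a strict Hall inequality into an exact matching.

We start from the following known result.

**Duality theorem** (Kellerer, 1984). *For analytic $\Gamma$ and finite Borel measures $\mu,\nu$, the supremum of the masses of matchings equals the infimum of the costs of covers. For probability measures $\mu,\nu$ and a bounded Borel function $f$,*
$$\sup_{\gamma_0=\mu,\ \gamma_1=\nu}\int f\,d\gamma=\inf\Big\{\int u\,d\mu+\int v\,d\nu:\ u(x)+v(y)\ge f(x,y)\Big\},$$
*where $u,v$ range over bounded Borel functions.*

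The first statement is usually given for equal masses. The general case follows by adding a point with no conflicts to the lighter side.

**Lemma 1.** *Let $\Gamma$ be the conflict relation and $(\mu,\nu)=(P_0,P_1)$.*

- *(a) For every classifier $A$, the pair $(A^U,(A^C)^U)$ is a cover. For every cover $(S,T)$, some classifier satisfies $A^U\subset S$ and $(A^C)^U\subset T$.*
- *(b) Every matching $\gamma$ gives an attack of value at least $|\gamma|$. Every attack $Q$ gives a matching of mass $\bar R(Q)$.*

**Lemma 2.** *A cover of minimum cost exists. If $(S_n,T_n)$, $n\ge1$, are minimum covers, then so are $(\bigcup S_n,\bigcap T_n)$ and $(\bigcap S_n,\bigcup T_n)$.*

The third step is the following matching theorem.

**Theorem 4.** *Let $\Gamma$ be analytic and let $\mu,\nu$ be finite Borel measures. There is a matching with $\gamma_0=\mu$ and $d\gamma_1/d\nu<1$ almost everywhere if and only if*
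$$\mu(B)<\nu(\Gamma(B))\quad\text{for every Borel }B\text{ with }\mu(B)>0.\tag{2}$$

We deduce it from the case of a uniform gap.

**Lemma 3.** *If $0<\lambda<1$ and $\mu(B)\le\lambda\,\nu(\Gamma(B))$ for every Borel $B$, then some matching has $\gamma_0=\mu$.*

To build attacks, fix a universally measurable map $m:\Gamma\to X$ with $m(x,y)\in U(x)\cap U(y)$ (Section 5). If $\alpha,\beta$ are measures on $\Gamma$ with $\alpha_0\le P_0$ and $\beta_1\le P_1$, then
$$Q_0=m_\#\alpha+(P_0-\alpha_0),\qquad Q_1=m_\#\beta+(P_1-\beta_1)\tag{3}$$
is an attack. It sends the specified mass to the meeting points $m(x,y)$ and leaves the rest in place.

### 4.2 Formal Proof of Theorem 1

**Part 1.** By Lemma 1(a), $R^*$ is the infimum of the costs of covers. By Lemma 2, it is attained. The duality theorem and Lemma 1(b) give $\sup_Q\bar R(Q)=R^*$. In particular, an optimal attack exists exactly when a matching of mass $R^*$ exists.

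**Part 2.** Suppose that the adversarial Bayes classifier is unique. Let $A$ be a minimizer and $(S,T)$ its cover. By Lemma 1(a), the first sets of all minimum covers have the same $P_0$-measure.

Let $B\subset S$ be Borel with $P_0(B)>0$. The pair $(S\setminus B,\,T\cup\Gamma(B))$ is a cover whose first set has smaller measure, so it is not a minimum cover. Hence
$$P_0(B)<P_1(\Gamma(B)\setminus T).\tag{4}$$
Theorem 4, applied to $P_0|_S$ and $P_1|_{T^C}$, gives a measure $\gamma$ on $\Gamma\cap(S\times T^C)$ with
$$\gamma_0=P_0|_S,\qquad \gamma_1=gP_1,\qquad g<1.$$
Exchanging the classes gives $\gamma'$ on $\Gamma\cap(S^C\times T)$ with $\gamma'_1=P_1|_T$, $\gamma'_0=g'P_0$ and $g'<1$. Define $Q$ by (3) with
$$\alpha=\gamma+\frac{\gamma'}{g'(x)},\qquad \beta=\frac{\gamma}{g(y)}+\gamma'.$$

We have $U(y)\subset A$ for $y\notin T$, and $U(x)\subset A^C$ for $x\notin S$. Thus $m_\#\gamma$ and the unmoved part of class $1$ lie in $A$, while $m_\#\gamma'$ and the unmoved part of class $0$ lie in $A^C$. Consequently
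$$Q_0|_A=m_\#\gamma,\qquad (Q_1-Q_0)|_A\ \ge\ m_\#\big((1/g-1)\gamma\big).$$
The last measure has the same null sets as $m_\#\gamma$, so $\eta_Q>1/2$ almost everywhere on $A$. Likewise $\eta_Q<1/2$ almost everywhere on $A^C$. So $Q$ has no ties, and
$$\bar R(Q)=Q_0(A)+Q_1(A^C)=P_0(S)+P_1(T)=R^*.$$

Conversely, let $Q$ be optimal with no ties. For every adversarial Bayes classifier $A$, equality holds throughout (1). Hence $A=\{\eta_Q>1/2\}$ almost everywhere, and $P_0(A^U)=Q_0(A)=Q_0(\eta_Q>1/2)$. This value does not depend on $A$.

**Part 3.** The function $R^*(p)$ is the minimum of the affine functions
$$p\mapsto(1-p)\mu_0(A^U)+p\,\mu_1\big((A^C)^U\big).$$
It is concave, so it is differentiable outside a countable set. At a point of differentiability, every minimizing affine function is the tangent line. All minimizers then have the same $\mu_0(A^U)$, and part 2 applies. ∎

### 4.3 Proof Outline for the Lemmas and Theorem 4

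Lemma 1 follows from separation of analytic sets and gluing of measures. Lemma 2 holds because the union and intersection operations on two covers preserve their total cost. Appendix A gives the details.

For Lemma 3, consider a matching that leaves mass $d$ unmatched. Start a random walk from the unmatched mass, moving forward along conflicts and backward along the matching. Until the walk finds spare capacity, the measure of the set it reaches grows by a factor $1/\lambda$ per step. We can therefore gain some mass $t>0$ at a total variation cost of $O(t(1+\log(|\mu|/d)))$. The logarithm is integrable at zero, so the whole defect can be removed at finite cost. Ekeland's variational principle makes this rigorous.

For Theorem 4, we compute minimum covers with $\nu$ discounted by factors that increase to $1$. These cut the problem into countably many disjoint problems, each with a uniform gap. Condition (2) ensures that nothing is left over. Appendix B contains both proofs.

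## 5 Addressing Measurability

We use three standard facts (Kechris, 1995). Analytic sets are universally measurable. Two disjoint analytic sets are separated by a Borel set (Lusin). An analytic relation has a universally measurable selection (Jankov and von Neumann). For Borel $A$ and $B$, the sets $A^U$ and $\Gamma(B)$ are analytic, so all quantities above are defined once measures are completed.

Theorem 3 of the extended version of Awasthi, Frank and Mohri (2021) states that adding a closed norm ball preserves universal measurability. We do not use that statement, because it is false. The shear $(v,x)\mapsto(v,x+v)$ in its proof does not map product sets to product sets.

**Proposition 1.** *For closed Euclidean $\epsilon$-balls in $\mathbb R^3$, there is a universally measurable $A$ such that $A^U$ is not universally measurable.*

*Proof.* By Grzegorek (1980), there are a set $N$ in the unit circle that is null for every atomless finite Borel measure and a Lebesgue nonmeasurable set $V\subset\mathbb R$ of the same cardinality. Let $b:V\to N$ be a bijection, and put $A=\{(\epsilon\, b(t),t):t\in V\}$.

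Take an atomless finite measure on the cylinder containing $A$ and project it to the circle. Only countably many points of $A$ lie above the atoms of the projection, and $N$ is null for the atomless part. So $A$ is null for every atomless measure, and hence universally measurable. But $A^U$ meets the axis of the cylinder exactly in $V$. ∎

A similar cylinder construction appears in Luiro, Parviainen and Saksman (2014). By Theorem 1(1), the existence of the adversarial Bayes classifier is unaffected.

## 6 Alternative Models of Perturbations

**Example 1 (Rotations, scalings and strings).** Suppose that $\Gamma$ is closed. By (L1), the pairs of a ladder lie in countably many open rectangles disjoint from $\Gamma$. One of these has positive measure, contradicting (L2). So Theorem 2(b) holds, as compactness would also show. This covers countable spaces and all models $U(x)=\{g(\theta,x):\theta\in\Theta\}$ with $\Theta$ compact and $g$ continuous. In particular, it covers the rotation and scaling models left open by Awasthi, Frank and Mohri.

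**Example 2 (Convex additive perturbations).** Let $U(x)=x+B$, where $B\subset\mathbb R^d$ is a convex Borel set containing $0$. Every distribution has an optimal attack if and only if $D=B-B$ is closed. Sufficiency follows from Example 1. For necessity, take $u\in\overline D\setminus D$ and $u+v$ in the relative interior of $D$. Then $u+tv\in D$ for $0<t\le1$, and $u+tv\notin D$ for $t\le0$. The pairs $(sv,u+sv)$ with $s$ uniform on $[0,1]$ form a ladder. Appendix C shows that a ladder obstructs existence in any model.

**Example 3 (Closed balls).** Closedness of $U$ does not suffice. In $\ell_2$, let
$$M=\{\pm\tfrac35e_0\}\cup\big\{(\tfrac35+\tfrac1{10k})e_k:k\ge1\big\}.$$
Use closed unit balls in the complete space $X=M\times\mathbb R\subset\ell_2\oplus\mathbb R$. The balls around $(\frac35e_0,s)$ and $(-\frac35e_0,t)$ can meet only on the other lines of $X$. They do so exactly when $|s-t|<2\sqrt7/5$. This reproduces the introductory example.

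The last three examples show that Theorem 1 is sharp.

**Example 4 (Countably many exceptions).** Given priors $p_1,p_2,\ldots$, place copies of the introductory example far apart on the line. Give copy $j$ positive class-conditional masses $a_j,b_j\le2^{-j}$ with $(1-p_j)a_j=p_jb_j$, and put any remaining mass far from all copies. At prior $p_j$, copy $j$ has no optimal matching, so the distribution has no optimal attack.

**Example 5 (Two minimizers).** There are a Borel model and a distribution that has no optimal attack and exactly two adversarial Bayes classifiers, up to almost everywhere equality of their losses. See Appendix E.

**Example 6 (Three classes).** For three classes and open Euclidean discs in the plane, an optimal attack can fail to exist on an open set of priors. See Appendix E.

## 7 Conclusion

In binary classification, uniqueness of the adversarial Bayes classifier guarantees an equilibrium in every analytic perturbation model, and uniqueness holds for all but countably many priors. For $F_\sigma$ conflict relations, ladders determine whether any exceptions occur. We do not know whether a model with an arbitrary analytic conflict relation and no ladder always has optimal attacks.

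## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* (a) A common point of $U(x)$ and $U(y)$ lies in $A$ or in $A^C$. So $x\in A^U$ or $y\in(A^C)^U$. Conversely, if $(S,T)$ is a cover, the analytic sets $\bigcup_{y\notin T}U(y)$ and $\bigcup_{x\notin S}U(x)$ are disjoint. Choose a Borel $A$ that contains the first and misses the second.

(b) Taking $\alpha=\beta=\gamma$ in (3) gives $Q_0\wedge Q_1\ge m_\#\gamma$. Conversely, given an attack, let $k_i(w,\cdot)$ be the conditional law of the original point of class $i$ given the attacked point $w$. Then
$$\gamma=\int k_0(w,\cdot)\otimes k_1(w,\cdot)\,d(Q_0\wedge Q_1)(w)$$
is a matching of mass $\bar R(Q)$. ∎

*Proof of Lemma 2.* Define the *excess* of a cover as its cost minus the infimum. If $(S,T)$ and $(S',T')$ are covers, so are $(S\cup S',T\cap T')$ and $(S\cap S',T\cup T')$. The two new covers have the same total cost as the two old ones. So each new cover has excess at most the sum of the old excesses. By continuity of measures, the same bound holds for countably many covers. This proves the second claim.

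Now choose covers $(S_n,T_n)$ with excess at most $2^{-n}$. The cover $(\bigcup_{n\ge N}S_n,\bigcap_{n\ge N}T_n)$ has excess at most $2^{1-N}$. Letting $N\to\infty$ shows that $(\limsup S_n,\liminf T_n)$ is a cover with excess zero. ∎

## Appendix B: Proofs of Lemma 3 and Theorem 4

### B.1 Proof of Lemma 3

Assume $\mu\neq0$.

**A reference measure.** Every cover satisfies $\Gamma(S^C)\subset T$, so $\mu(S)+\lambda\nu(T)\ge|\mu|$. By duality, there are matchings $\rho^n$ of $(\mu,\lambda\nu)$ with $|\rho^n|\to|\mu|$. Their first marginals converge to $\mu$ in total variation.

Put $\rho=\sum_{n\ge1}2^{-n}\rho^n$. Then $\rho$ is concentrated on $\Gamma$, $\rho_0$ is equivalent to $\mu$, and $\rho_1\le\nu$. For Borel $B,E$,
$$\rho(B\times E^C)=0\quad\Longrightarrow\quad\mu(B)=\lim_n\rho^n(B\times E)\le\lambda\nu(E).\tag{5}$$

**Short alternating paths.** Let $\gamma$ be a matching of $(\mu,\nu)$ with defect $d=|\mu|-|\gamma|>0$. Let $F=\{d\gamma_1/d\nu<1\}$. Draw $x_0$ from $(\mu-\gamma_0)/d$. Given $x_j$, draw $y_j$ from the conditional law $\rho(\cdot\mid x_j)$. As long as $y_j\notin F$ almost surely, continue by drawing $x_{j+1}$ from $\gamma(\cdot\mid y_j)$.

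We check inductively that the law of $x_j$ is absolutely continuous with respect to $\mu$. Assuming this, let $B_j$ be the set where its density is positive. The law of $(x_j,y_j)$ is then equivalent to $\rho|_{B_j\times X}$. So $y_j$ has a density with respect to $\nu$, and we let $E_j$ be the set where it is positive. Since $\rho(B_j\times E_j^C)=0$, (5) gives
$$\mu(B_j)\le\lambda\nu(E_j).$$

If $y_j\notin F$ almost surely, then $\gamma_1=\nu$ on $E_j$. The next step is therefore well defined, and the law of $(x_{j+1},y_j)$ is equivalent to $\gamma|_{X\times E_j}$. This continues the induction and gives
$$\nu(E_j)=\gamma(X\times E_j)=\gamma(B_{j+1}\times E_j)\le\mu(B_{j+1}).$$

Since $\mu(B_0)\ge d$, we have $\mu(B_j)\ge d\lambda^{-j}$ for as long as the walk continues. Hence $y_k\in F$ with positive probability for some first index $k$, and
$$k\le k(d):=\frac{\log(|\mu|/d)}{\log(1/\lambda)}.$$

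**Augmentation.** Restrict the law of $(x_0,y_0,\ldots,x_k,y_k)$ to the event $y_k\in F$. Under this measure, $x_0$ has a density with respect to $\mu-\gamma_0$, each $(x_{j+1},y_j)$ has a density with respect to $\gamma$, and $y_k$ has a density with respect to $\nu-\gamma_1$.

Restrict further to the paths on which these $k+2$ densities are at most $L$, and divide by $L(k+1)$. For large $L$, the resulting measure has mass $t>0$. Write $[\,\cdot\,]$ for its marginals. Then
$$[x_0]\le\mu-\gamma_0,\qquad [y_k]\le\nu-\gamma_1,\qquad\sum_{j<k}[x_{j+1},y_j]\le\gamma.$$
It follows that
$$\gamma'=\gamma+\sum_{j\le k}[x_j,y_j]-\sum_{j<k}[x_{j+1},y_j]$$
is a nonnegative measure on $\Gamma$ with marginals $\gamma_0+[x_0]$ and $\gamma_1+[y_k]$. So $\gamma'$ is a matching with defect $d-t$, and in total variation
$$\|\gamma'-\gamma\|\le(2k(d)+1)\,t.\tag{6}$$

**Removing the defect.** The constant
$$K=\sup_{0<d\le|\mu|}2\sqrt d\,(2k(d)+1)$$
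is finite. The matchings form a complete metric space in total variation, on which $\Phi(\gamma)=\sqrt{|\mu|-|\gamma|}$ is continuous and nonnegative. Ekeland's principle (Ekeland, 1974) therefore gives a matching $\gamma$ such that
$$\Phi(\gamma)-\Phi(\gamma')\le\frac{\|\gamma'-\gamma\|}{2K}\quad\text{for every matching }\gamma'.$$
If $\gamma$ had defect $d>0$, its augmentation would satisfy, by (6),
$$\Phi(\gamma)-\Phi(\gamma')\ge\frac t{2\sqrt d}\ge\frac{(2k(d)+1)t}{K}>\frac{\|\gamma'-\gamma\|}{2K}.$$
Hence $d=0$ and $\gamma_0=\mu$. ∎

### B.2 Proof of Theorem 4

If the matching exists and $\mu(B)>0$, then $\mu(B)\le\gamma_1(\Gamma(B))<\nu(\Gamma(B))$. So (2) is necessary.

Assume (2), and fix $\lambda_k\in(0,1)$ with $\lambda_k\to1$. We construct decreasing Borel sets $X_k,Y_k$ with $\Gamma(X_k)\subset Y_k$, starting from $X_0=Y_0=X$. Let $(S_k,Y_k)$ be a minimum cover of $\Gamma\cap(X_{k-1}\times Y_{k-1})$ for the measures $(\mu,\lambda_k\nu)$. We may take $S_k\subset X_{k-1}$ and $Y_k\subset Y_{k-1}$. Set $X_k=X_{k-1}\setminus S_k$. The cover property gives $\Gamma(X_k)\subset Y_k$.

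Comparison with the cover $(X_{k-1},\emptyset)$ gives $\lambda_k\nu(Y_k)\le\mu(X_k)$. Thus $X_\infty=\bigcap_kX_k$ satisfies $\nu(\Gamma(X_\infty))\le\mu(X_\infty)$. By (2), $\mu(X_\infty)=0$.

For Borel $B\subset S_k$, comparison with the cover $(S_k\setminus B,\,Y_k\cup\Gamma(B))$ gives
$$\mu(B)\le\lambda_k\,\nu\big(\Gamma(B)\cap(Y_{k-1}\setminus Y_k)\big).$$
Apply Lemma 3, with constant $\sqrt{\lambda_k}$, to the measures $\mu|_{S_k}$ and $\sqrt{\lambda_k}\,\nu|_{Y_{k-1}\setminus Y_k}$. The sets $S_k$ partition $X\setminus X_\infty$, and the sets $Y_{k-1}\setminus Y_k$ are disjoint. The sum of the resulting matchings therefore has first marginal $\mu$, and its second marginal has density less than $1$. ∎

## Appendix C: Proof of Theorem 2

Call $(\mu,\nu)$ *balanced* if $|\mu|=|\nu|$ and every cover costs at least $|\mu|$. The marginals of any finite measure on $\Gamma$ are balanced. Sums and setwise limits of balanced pairs are balanced.

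Statement (a) is equivalent to:

- *(a′) Every balanced pair has a perfect matching.*

Indeed, a balanced pair has $R^*=|\mu|$, so (a) implies (a′). Conversely, take matchings of $(P_0,P_1)$ whose masses tend to $R^*$. Along a subsequence, their marginal densities converge weakly in $L^2(P_0)$ and $L^2(P_1)$. The limit is a balanced pair dominated by $(P_0,P_1)$, with both masses equal to $R^*$. A perfect matching of this pair gives an optimal attack.

The $F_\sigma$ hypothesis is used only in Section C.2.

### C.1 A ladder obstructs existence

Let $(W,\pi,h)$ be a ladder. For any cover, (L2) gives $\pi(S^C\times T^C)=0$. So $(\pi_0,\pi_1)$ is balanced.

Suppose that it has a perfect matching $\gamma$. Draw $(x,y')$ from $\gamma$, and use the conditional laws of $\pi$ to complete $x$ to $z=(x,y)$ and $y'$ to $z'=(x',y')$. Both $z$ and $z'$ have law $\pi$. But $\arctan h(z)<\arctan h(z')$ almost surely, by (L1). Taking expectations gives a contradiction. Thus (a) implies (c).

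### C.2 Every failure produces a ladder

We use the following compactness fact. A sequence of measures on $X\times X$ whose marginals are dominated by fixed finite measures has a subsequence that converges weakly and on every Borel rectangle. Weak convergence follows from tightness. Convergence on rectangles follows by approximating the indicator of each side in $L^1$ by continuous functions with values in $[0,1]$.

Suppose that (a′) fails.

**Step 1: remove all removable mass.** Call a matching of a balanced pair *removable* if subtracting its marginals leaves a balanced pair. Start with a balanced pair that has no perfect matching. At stage $n$, subtract a removable matching $\gamma^n$ whose mass is at least half the supremum. Then $|\gamma^n|\to0$, and the remainders decrease to a balanced pair $(\mu,\nu)$. This pair is nonzero, since otherwise $\sum_n\gamma^n$ would be perfect.

A matching $\gamma$ that is removable from $(\mu,\nu)$ is removable at every stage, because sums of balanced pairs are balanced. So $|\gamma|\le2|\gamma^n|$ for all $n$, and $\gamma=0$. Normalize so that $|\mu|=|\nu|=1$.

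**Step 2: construct the measure.** By duality, there are matchings of $(\mu,\nu)$ with masses tending to $1$. Let $\pi$ be a subsequential limit. It couples $\mu$ and $\nu$, and it vanishes on every Borel rectangle disjoint from $\Gamma$.

Suppose that a Borel set contains no $z,z'$ with $z\to z'$. Then the product of its two projections is disjoint from $\Gamma$. These projections are analytic, so they contain Borel sets of the same measure. Hence the set is $\pi$-null, and $\pi$ satisfies (L2).

**Step 3: construct potentials.** Let $K\subset\Gamma$ be closed and $\delta>0$. We claim that there are bounded integer-valued Borel functions $u,v$ with
$$u(x)+v(y)\ge\mathbf 1_K(x,y)\ \text{ on }\Gamma,\qquad\int u\,d\mu+\int v\,d\nu<\delta.\tag{7}$$

First, for some integer $M$, every coupling $\sigma$ of $\mu,\nu$ satisfies
$$M\sigma(\Gamma)+\sigma(K)\le M+\delta/2.$$
Otherwise there are couplings $\sigma^M$ with $\sigma^M(\Gamma)\to1$ and $\sigma^M(K)>\delta/2$. Since $K$ is closed, a subsequence of $\sigma^M|_K$ converges to a nonzero matching $\gamma$. The marginals of $\sigma^M|_{\Gamma\setminus K}$ then converge setwise to $(\mu-\gamma_0,\nu-\gamma_1)$. So $\gamma$ is removable, contradicting Step 1.

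Apply the duality theorem to $M\mathbf 1_\Gamma+\mathbf 1_K$ and subtract $M$ from $v$. This gives real-valued functions satisfying (7). Replace them by $\lfloor u+\theta\rfloor$ and $\lceil v-\theta\rceil$. Their sum is an integer greater than $u+v-1$, so the pointwise inequality persists. Averaging over $\theta\in(0,1)$ preserves the integrals, so some $\theta$ proves the claim.

For each integer $j$, the rectangle $\{u\le j\}\times\{v<-j\}$ misses $\Gamma$ and is therefore $\pi$-null. So $u(x)+v(y)$ is a nonnegative integer $\pi$-almost everywhere. By (7), it vanishes outside a set of $\pi$-measure less than $\delta$.

**Step 4: construct the order.** Write $\Gamma=\bigcup_{n\ge1}K_n$ with each $K_n$ closed. Take $u_n,v_n$ from (7) for $K_n$ and $\delta=2^{-n-1}$. The set
$$W=\{(x,y):u_n(x)+v_n(y)=0\text{ for all }n\}$$
has $\pi(W)\ge1/2$. If $z,z'\in W$ and $z\to z'$, then
$$v_n(y')\ge v_n(y)+\mathbf 1_{K_n}(x,y')\quad\text{for every }n.$$
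Hence $h(x,y)=\sum_n2^{-n}\arctan v_n(y)$ satisfies (L1). With $\pi$ conditioned on $W$, this is a ladder. Thus (c) implies (a).

### C.3 One attack for all priors

Clearly (b) implies (a). Assume (a′), and fix class-conditional distributions $\mu_0,\mu_1$. Let $\mathcal C\subset L^2(\mu_0)\times L^2(\mu_1)$ consist of the pairs of marginal densities of finite measures on $\Gamma$. By (a′), these are exactly the densities of balanced pairs, so $\mathcal C$ is a closed convex cone.

Let $(a,b)$ be the point of $\mathcal C$ nearest to $(1/2,1/2)$, and let $\gamma$ be a corresponding measure. The projection conditions say that
$$\int\big(a(x)+b(y)-1\big)\,d\gamma'\ge0$$
for every $\gamma'$ on $\Gamma$ with square-integrable marginal densities, with equality for $\gamma'=\gamma$.

Thus $\Gamma\cap\{a(x)+b(y)<1\}$ carries no nonzero matching. By duality and Lemma 2, it has a cover of cost zero. Redefining $a$ and $b$ to be $1$ on the two sets of this cover, we get $a(x)+b(y)\ge1$ on all of $\Gamma$. Equality holds $\gamma$-almost everywhere.

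Let $Q$ be the attack (3) on $(\mu_0,\mu_1)$ with $\alpha=\gamma/a(x)$ and $\beta=\gamma/b(y)$. For every $p\in(0,1)$,
$$|(1-p)Q_0\wedge pQ_1|\ \ge\int\min\Big(\frac{1-p}{a},\frac pb\Big)d\gamma=(1-p)\,\mu_0(a>1-p)+p\,\mu_1(b\ge p).$$
The right side is the cost of the cover $(\{a>1-p\},\{b\ge p\})$. So the attack is optimal at every prior, which proves (b).

### C.4 Open conflict relations

A map as in (d) is injective. The image of an atomless probability measure on the Cantor set, with $h=s$, is a ladder.

Conversely, given a ladder, choose a nonempty compact $W'\subset W$ in which every nonempty relatively open set has positive measure. By (L2), each such set contains points $z\to z'$, which are distinct by (L1). Since $\Gamma$ is open, they have arbitrarily small disjoint closed neighborhoods inside that set, with $\to$ holding from every point of the first to every point of the second.

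Iterating gives a continuous map $s\mapsto z_s$ on the Cantor set such that $z_s\to z_t$ whenever $s<t$. By (L1), $h(z_s)$ is strictly increasing in $s$, so $z_s\to z_t$ holds only when $s<t$. ∎

## Appendix D: Proof of Theorem 3

Write $\Gamma$ as a countable union of open rectangles $V_j\times V'_j$. By Lemma 1, the losses of adversarial Bayes classifiers correspond, up to null sets, to minimum covers.

### D.1 Necessity

Let $\gamma$ be a matching of mass $R^*$. For every minimum cover, equality holds throughout
$$|\gamma|\le\gamma_0(S)+\gamma_1(T)\le P_0(S)+P_1(T).$$
So $\gamma(S\times T)=0$, $\gamma_0=P_0$ on $S$, and $\gamma_1=P_1$ on $T$.

Let $B_j\subset V_j$ and $E_j\subset V_j'$ be the sets where the marginal densities of $\gamma|_{V_j\times V_j'}$ are positive. Every cover has $V_j\subset S$ or $V_j'\subset T$. In the first case, $B_j\subset S$ and $P_1(E_j\cap T)=0$. In the second, $E_j\subset T$ and $P_0(B_j\cap S)=0$. Moreover, $S\setminus\bigcup_jB_j$ and $T\setminus\bigcup_jE_j$ are null.

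The sets $B_j\times\{0\}$ and $E_j\times\{1\}$ do not depend on the cover. Making them disjoint and adding the complement of their union gives the required partition.

### D.2 Combining two matchings

We need a measure version of a classical observation of Dulmage and Mendelsohn.

**Lemma 4.** *If $\alpha,\beta$ are matchings of $(\mu,\nu)$, then some matching $\gamma$ has $\gamma_0\ge\alpha_0$ and $\gamma_1\ge\beta_1$.*

*Proof.* For $r\le\alpha_0$, let $\alpha^r=(dr/d\alpha_0)(x)\,\alpha$. For $s\le\beta_1$, let $\beta^s=(ds/d\beta_1)(y)\,\beta$. Consider the equations
$$s=(\beta_1-\alpha^r_1)_+,\qquad r=(\alpha_0-\beta^s_0)_+.$$
Their composition is an increasing map of $r$, continuous in total variation and bounded by $\alpha_0$. Its iterates from $0$ increase to a fixed point. At this point, $\gamma=\alpha^r+\beta^s$ has marginals $\alpha_0\vee\beta^s_0\le\mu$ and $\alpha^r_1\vee\beta_1\le\nu$. ∎

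### D.3 Sufficiency

Encode a cover by $G=(S\times\{0\})\cup(T^C\times\{1\})$. A Borel set $G$ encodes a cover exactly when $(y,1)\in G$ and $(x,y)\in\Gamma$ imply $(x,0)\in G$. Call $G$ *optimal* if it encodes a minimum cover. By Lemma 2, optimal sets are closed under countable unions and intersections. So there are essentially least and greatest optimal sets $G_{\min}\subset G_{\max}$. Let $(S',T')$ and $(S'',T'')$ be their respective covers.

No minimum cover omits a positive-measure part of $S'$, so (4) holds for $(S',T')$. Theorem 4 matches all of $P_0|_{S'}$ inside $G_{\min}$. Symmetrically, it matches all of $P_1|_{T''}$ outside $G_{\max}$. It remains to find a perfect matching on $G_{\max}\setminus G_{\min}$, since the total mass will then be $P_0(S'')+P_1(T'')=R^*$.

Refine the given partition by the label and discard null parts. Merge parts that belong, up to null sets, to the same optimal sets. Fix a resulting part $H$ in $G_{\max}\setminus G_{\min}$. Let $G^+$ be the essentially least optimal set containing $H$ almost everywhere. Let $G^-$ be the essentially greatest optimal subset of $G^+$ that is almost disjoint from $H$.

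An optimal set that contains $H$ contains $G^+$. One that misses $H$ meets $G^+$ only within $G^-$. So no optimal set splits $G^+\setminus G^-$, and this set equals $H$ almost everywhere. Write
$$G^+\setminus G^-=(B\times\{0\})\cup(E\times\{1\}).$$
Since $G^+$ and $G^-$ have equal cost, $P_0(B)=P_1(E)>0$.

For Borel $B'\subset B$, removing $B'\times\{0\}$ and $(\Gamma(B')\cap E)\times\{1\}$ from $G^+$ leaves a set that encodes a cover. Hence
$$P_0(B')\le P_1(\Gamma(B')\cap E).\tag{8}$$
The inequality is strict when $0<P_0(B')<P_0(B)$, since otherwise an optimal set would split $H$. The symmetric statement for subsets of $E$ follows by enlarging $G^-$.

Some $j$ has both $P_0(V_j\cap B)>0$ and $P_1(V_j'\cap E)>0$. Otherwise, deleting from $B$ all the null sets $V_j\cap B$ would give a set violating (8).

By Theorem 4, one matching of $(P_0|_B,P_1|_E)$ saturates $B\setminus V_j$, and another saturates $E\setminus V_j'$. Lemma 4 gives a matching that saturates both. The unmatched measures have equal mass and lie in $V_j$ and $V_j'$. If they are nonzero, add their product divided by their common mass. This gives a perfect matching on $H$. Summing over the countably many parts completes the proof of sufficiency.

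### D.4 Deterministic attacks

If $U$ is open, then $\Gamma=\bigcup_qO_q\times O_q$, where $q$ ranges over a countable dense set and $O_q=\{x:q\in U(x)\}$. Split an optimal matching as $\sum_q\gamma^q$, with $\gamma^q$ on $O_q\times O_q$. For every finite set $J$ of indices and $i\in\{0,1\}$,
$$P_i\Big(\bigcup_{q\in J}O_q\Big)\ge\sum_{q\in J}|\gamma^q|.$$
By the theorem of Bollobás and Varopoulos (1975), for an atomless finite measure these inequalities imply that there are disjoint Borel sets $B^i_q\subset O_q$ with $P_i(B_q^i)=|\gamma^q|$. Send the class-$i$ points of $B^i_q$ to $q$ and leave all other points fixed. This attack has value at least $\sum_q|\gamma^q|=R^*$. ∎

## Appendix E: Examples 5 and 6

**Example 5.** Let $\Omega=[0,1]^{\mathbb N}$ carry the product Lebesgue measure $\ell$, with coordinates indexed by $n\ge1$. Join $x$ to $y$ if they differ in exactly one coordinate $n$, and
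$$y_n-x_n>2^{-n}\qquad\text{or}\qquad\min(x_n,y_n)<16^{-n}.$$
Place each class, with measure $\ell$, on its own copy of $\Omega$. A point of the first copy may stay or move to a joined point of the second copy. Points of the second copy cannot move.

Shifting coordinate $n$ by $2^{1-n}$ gives a matching $\gamma^n$ of mass $1-2^{1-n}$. So $R^*=1$. Suppose that $\gamma$ is a perfect matching. Among pairs that differ in coordinate $n$, those satisfying the second condition have mass at most $2\cdot16^{-n}$. Since $\int(y_n-x_n)\,d\gamma=0$, the others have mass at most $2\cdot8^{-n}$. Then $|\gamma|\le2/15+2/7<1$, a contradiction.

Now let $(B^C,E^C)$ be a minimum cover, so that $\ell(B)+\ell(E)=1$. Approximation by cylinder sets gives $\ell(B\cap E)=\lim_n\gamma^n(B\times E)=0$. Thus $E=B^C$ almost everywhere. On almost every line in direction $n$, one of $B,E$ is null, since a point with $n$th coordinate below $16^{-n}$ is joined to and from every other point of its line. So $B$ is, up to a null set, a tail event, and $\ell(B)\in\{0,1\}$. The constant classifiers realize both cases.

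**Example 6.** Place the classes on three rays from the origin at angles of $120^\circ$. Points at radii $r,r'$ on different rays conflict exactly when $r^2+rr'+r'^2<4\epsilon^2$. Near $r_0=2\epsilon/\sqrt3$, this reads $r'<\tau(r)$ for a decreasing involution $\tau$ fixing $r_0$.

Give the radius of each class the same atomless $\tau$-invariant law, with full support on a small interval around $r_0$ contained in $(\epsilon,\infty)$. In the quantile coordinate $s$, which is uniform on $[0,1]$, a conflict means $s+s'<1$.

Every point of the plane has nonpositive inner product with one of the three ray directions, so no point is reachable from all three classes. The Bayes risk after an attack is therefore $\sum_{i<j}|Q_i\wedge Q_j|$. As in Lemma 1, attacks correspond to families of pairwise matchings whose combined marginals are dominated by the class measures.

Suppose that every prior $p_k$ is less than $1/2$. Assign mass $1/2-p_k$ from each of the other two classes to be matched with each other. Matching $s$ with $1-s-\delta$ shows that the value approaches $1/2$, which is the largest possible mass. Value $1/2$ would require all mass to be matched. The average of $s+s'$ over matched pairs would then equal $1$, although $s+s'<1$ for every such pair. So no optimal attack exists for any of these priors. ∎
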